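# Accuracy and energy bias of inconsistent coordination prices in wireless sensor networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Wireless sensor network; Flow control; Network lifetime; Dual decomposition; Subgradient method

## Abstract

The algorithm DAULT of Chen et al. trades utility against lifetime by letting each relay keep one inconsistent coordination price per forwarded flow. In this paper, we ask what it computes when a relay forwards two or more flows. The relay's subproblem is then not strictly concave, and the published convergence proof does not apply. We first prove that, for every linearly constrained separable convex program with bounded variables or superlinear cost, the dual subgradient iterates follow the continuous-time trajectory for all time, to within a constant multiple of the longest step. For smooth, strongly concave utilities, positive minimum rates and a small stepsize $\delta$, the rates of DAULT therefore end up within $O(\delta)$ of the optimum, and their time averages lose $O(\delta^2)$ in objective value. General subgradient bounds give $O(\sqrt\delta)$ and $O(\delta)$. If the updates use current prices and ties go to a single flow, the prices never converge. If, in addition, the utilities are $\alpha$-fair and no capacity or rate bound is active at the optimum, both of our orders are exact, and the stepsize acts to first order as an explicit increase in the weight on utility.

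## 1. Introduction

Flow control in a wireless sensor network (WSN) has to balance the value of the collected data against the energy spent in forwarding it. A relay's energy use depends on the rates of other sensors, so the objective does not separate across nodes. Chen, He, Sun, Thulasiraman and Shen [1] resolve this by giving each relay a private copy of every rate that it forwards. An *inconsistent coordination price* is meant to drive each copy to the true rate. They call the resulting algorithm DAULT.

A relay's battery, however, depends on these copies only through one weighted sum. A relay with two copies therefore assigns its whole forwarding effort to the flow that currently pays the most per unit of energy. The strict concavity on which the convergence theorem of [1] rests fails, and the dual function has a kink at its minimizer. This already happens in the six-sensor example of [1], where nodes 4 and 6 each forward more than one flow. Yet the rates reported there appear to converge. How accurate are they, and does the remaining error favor utility or lifetime?

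We obtain the following answers for a constant stepsize $\delta$.

1. For any linearly constrained separable convex program with bounded variables or superlinear cost, the prices stay within $\Gamma G\delta$ of the continuous-time price trajectory for all time. Here $G$ bounds the subgradients used, and $\Gamma$ depends only on the constraint matrices. No curvature, growth or uniqueness condition is imposed on the dual function. Bounded lags change only the constant (Theorem 1).
2. For smooth, strongly concave utilities, positive minimum rates and small $\delta$, the instantaneous rates of DAULT have asymptotic error $O(\delta)$. The long-run average rates are feasible and lose $O(\delta^2)$ in objective value (Theorem 2). Without lag, and for lifetime exponent $\beta\ge3$, a mean-square bound holds with explicit polynomial constants (Theorem 3).
3. Suppose also that there is no lag and that ties go to a single flow. Then a relay with two or more flows never becomes consistent (Theorem 4).
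4. If, moreover, the utilities are $\alpha$-fair and no capacity or rate bound is active at the optimum, the error always favors utility. We compute its effect on utility and on the lifetime penalty exactly to first order, which shows that both orders in Theorem 2 are sharp (Theorem 5).

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithm. We prove the accuracy bounds in Section 5 and compute the bias in Section 6. Section 7 gives an example, and Section 8 concludes.

## 2. Related work

Price-based flow control originates with Kelly et al. [2] and Low and Lapsley [3]. Decoupling an objective through local copies and consistency prices is described by Palomar and Chiang [4]. In [5], Lin and Shroff discuss the oscillation caused by a similar loss of strict concavity in multi-path routing, and remove it with proximal terms. We analyze the oscillating algorithm itself.

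For the dual subgradient method, Nedić and Ozdaglar [6] bound the asymptotic objective loss of the averaged primal iterates by $O(\delta)$. In [7], Supittayapornpong et al. assume a unique optimal price. They confine the prices to radius $O(\delta)$ if the dual function grows linearly, and to radius $O(\sqrt\delta)$ if it grows quadratically. Their objective bound is $O(\delta)$ in both cases. Johnstone and Moulin [8] treat general growth exponents. The dual function of DAULT does not grow linearly (see the remark after Lemma 3), so these results give at best $O(\sqrt\delta)$. The sharp last-iterate results in [9,10] concern worst-case function values over all Lipschitz convex functions.

The work closest to Theorem 1 is that of Sharifnassab, Tsitsiklis and Golestani [11,12]. They prove time-uniform sensitivity and discretization bounds for convex potentials with finitely many *linear* pieces. It is shown in [12] that bounded sensitivity also holds for stable linear systems without periodic orbits, but fails for general convex potentials. Theorem 1 extends the discretization bound to the duals of separable programs, which can be both curved and kinked. On finite horizons, first-order accuracy of Euler's method is known under a coordinatewise one-sided Lipschitz condition [13].

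We borrow three ideas. Lemma 1 uses Rockafellar's conformal decomposition [14] and an exchange argument familiar from network flow sensitivity [15]. The convex body in Lemma 2 is of the kind introduced by Dupuis and Ishii [16] for the Skorokhod problem, and its construction from orthogonal projections follows the theory of polyhedral hysteresis operators [17]. Lemma 4 sets the average drift of a quadratic function to zero, as in queueing analysis [18]. To our knowledge, the theorems obtained from these tools are new.

## 3. Problem statement

All norms are Euclidean. We write $N_C(p)$ for the normal cone of a convex set $C$ at $p$, and $e_i$ for a coordinate vector.

### 3.1. Utility-lifetime tradeoff model

We use the model of [1]. Sensor $s\in S$ sends at rate $x_s$ along a fixed route with links $L(s)\subseteq L$ and relays $S_t(s)$. Link $l$ has capacity $c_l$, is used by the sensors in $S(l)$, and carries $x^l=\sum_{s\in S(l)}x_s$. Sensor $s$ forwards the flows in $S_{in}(s)$, and $n_s=|S_{in}(s)|$.

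The reciprocal of the lifetime of sensor $s$ is

$$z_s(x)=a_{ss}x_s+\sum_{r\in S_{in}(s)}a_{sr}x_r, \tag{1}$$

where $a_{sr}>0$ is the fraction of its battery spent on one bit of flow $r$. Given a utility $U_s$, a weight $0<\gamma<1$, a scale $\omega>0$ and an exponent $\beta>2$, put

$$u_s=\gamma U_s,\qquad \phi(z)=\frac{(1-\gamma)\omega}{\beta-1}z^{\beta-1}.$$

We call $\Phi(x)=\sum_s\phi(z_s(x))$ the *lifetime penalty*. The tradeoff problem is

$$\max\ F(x)=\sum_su_s(x_s)-\Phi(x)\quad\text{s.t.}\quad x^l\le c_l,\quad \underline m_s\le x_s\le\overline m_s. \tag{2}$$

### 3.2. Separable programs

Our first theorem concerns a wider class. A *separable program* minimizes $f(\chi)=\sum_if_i(\chi_i)$, where each $f_i$ is a closed proper convex function on $\mathbb R$. It has local constraints $B\chi=0$ and $n$ priced constraints. The latter read $(M\chi)_i\le c_i$ for $i\in L$ and $(M\chi)_i=c_i$ otherwise. We require that $f$ be finite somewhere on $\ker B$ and grow faster than linearly on $\ker B$. The growth condition is automatic for bounded variables.

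The prices lie in $P=\{p\in\mathbb R^n:p_l\ge0,\ l\in L\}$, and the dual function is

$$D(p)=\max_{B\chi=0}\{-f(\chi)+\langle p,c-M\chi\rangle\}. \tag{3}$$

It is finite and convex on $\mathbb R^n$. By conjugate duality [19, Theorems 23.5 and 23.9],

$$\partial D(p)=\{c-M\chi:\ \chi\text{ attains the maximum in (3)}\}. \tag{4}$$

An *optimal price* is a minimizer of $D$ over $P$.

Problem (2) takes this form with $\chi=(x,y,z)$, where $y_{sr}\ge0$ is the copy of $x_r$ kept by relay $s$. The local constraints are $z_s=a_{ss}x_s+\sum_ra_{sr}y_{sr}$. The priced constraints are $x^l\le c_l$ and $x_r-y_{sr}=0$. Bounds on the variables are absorbed into the $f_i$. The growth condition holds because $\beta>2$ and $y_{sr}\le z_s/a_{sr}$.

## 4. Distributed algorithm

Write $p=(\lambda,\nu)$, where $\lambda_l$ is a congestion price and $\nu_{sr}$ is an inconsistent coordination price. In the notation of [1], $\nu_{sr}=-\mu_{sr}$. Sensor $s$ pays

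$$q_s=\sum_{l\in L(s)}\lambda_l+\sum_{j\in S_t(s)}\nu_{js}$$

per bit.

### 4.1. Algorithm DAULT

At time $t$, each sensor chooses $x_s(t)\in[\underline m_s,\overline m_s]$ and $y_{sr}(t)\ge0$ to maximize

$$u_s(x_s)-\phi\Big(a_{ss}x_s+\sum_ra_{sr}y_{sr}\Big)-q_sx_s+\sum_r\nu_{sr}y_{sr}. \tag{5}$$

The prices are then updated by

$$\lambda_l(t+1)=[\lambda_l(t)+\delta(x^l(t)-c_l)]^+,\qquad \nu_{sr}(t+1)=\nu_{sr}(t)+\delta(x_r(t)-y_{sr}(t)). \tag{6}$$

We make three remarks.

- **Runs.** By (4), DAULT is a case of the iteration
$$p(t+1)=\Pi_P\big(p(t)-\delta g(t)\big),\qquad g(t)\in\partial D(p(t-b_t)),\qquad p(0)\in P, \tag{7}$$
where $\Pi_P$ is the projection onto $P$ and $0\le b_t\le\min\{b,t\}$. We call any such sequence a *run with lag at most $b$*. The analysis in [1] has $b=0$, while its step-by-step listing can be read as having $b=1$. Put $G_t=\max_{i<t}\|g(i)\|$.

- **The relay's choice.** Let $w_s=\sum_ra_{sr}y_{sr}$ and $\pi_s=\max_r\nu_{sr}/a_{sr}$. For fixed $w_s$, the largest value of the last term in (5) is $\pi_sw_s$. Hence $(x_s,w_s)$ maximizes
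$$u_s(x_s)-\phi(a_{ss}x_s+w_s)-q_sx_s+\pi_sw_s \tag{8}$$
over the rate interval and $w_s\ge0$, and
$$y_{sr}=w_s\theta_{sr}/a_{sr}, \tag{9}$$
where $\theta_s$ is a probability vector on the flows attaining $\pi_s$. If $n_s=0$, all terms in $w_s$ are omitted.

- **Pure runs.** A run is *pure* if each relay has at most one nonzero copy at each time. Purity is forced unless two ratios $\nu_{sr}/a_{sr}$ tie exactly for the maximum. It also holds if ties go to a single flow, by any rule.

## 5. Convergence performance of the distributed algorithm

The results on DAULT use the following assumptions.

- **A1:** $0<\underline m_s<\overline m_s<\infty$ for every sensor, and $\sum_{s\in S(l)}\underline m_s<c_l$ for every link.
- **A2:** Each $u_s$ is twice continuously differentiable, with $u_s''<0$ on $[\underline m_s,\overline m_s]$.

Neither is needed in Section 5.1.

### 5.1. Tracking the continuous-time prices

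Consider any separable program. An *elementary vector* is a nonzero vector of $\ker B$ with minimal support. There are finitely many up to scaling. Every $\xi\in\ker B$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\xi$ [14].

Let $\mathcal H$ consist of $\pm e_1,\dots,\pm e_n$ and the vectors $M\zeta/\|M\zeta\|$, where $\zeta$ is elementary and $M\zeta\ne0$. This is a finite symmetric set of unit vectors that depends only on $B$ and $M$.

**Lemma 1.** *Let $g\in\partial D(p)$ and $g'\in\partial D(p')$. Then $g-g'$ is a nonnegative combination of vectors $h\in\mathcal H$, each satisfying $\langle h,p-p'\rangle\ge0$. The same holds for $g\in N_P(p)$ and $g'\in N_P(p')$.*

**Proof.** Let $\chi$ and $\chi'$ be the corresponding maximizers in (4). Decompose $\chi'-\chi=\sum_j\zeta^j$ as above, so that $g-g'=\sum_jM\zeta^j$.

Fix one term $\zeta$. The numbers $\chi_i+\zeta_i$ and $\chi_i'-\zeta_i$ lie between $\chi_i$ and $\chi_i'$ and have the same sum. Convexity of each $f_i$ gives

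$$f(\chi+\zeta)+f(\chi'-\zeta)\le f(\chi)+f(\chi').$$

Optimality gives

$$f(\chi+\zeta)+\langle p,M\zeta\rangle\ge f(\chi),\qquad f(\chi'-\zeta)-\langle p',M\zeta\rangle\ge f(\chi').$$

Together these imply $\langle M\zeta,p-p'\rangle\ge0$.

For the normal cones, only coordinates in $L$ can be nonzero. If $g_l>g_l'$, then $g_l'<0$, so $p_l'=0\le p_l$. The case $g_l<g_l'$ is symmetric. □

Let $\mathcal E$ be the family of subspaces spanned by subsets of $\mathcal H$, including $\{0\}$. Let $\eta>0$ be the least value of $\operatorname{dist}(h,E)$ over $E\in\mathcal E$ and $h\in\mathcal H\setminus E$. Put $\Gamma=(1+1/\eta)^n$.

**Lemma 2** (cf. [16,17]). *There is a compact convex set $K$, containing $0$ and contained in the ball of radius $\Gamma$ about $0$, such that for all $h\in\mathcal H$,*

$$k\in K,\quad v\in N_K(k),\quad\langle h,v\rangle>0\quad\Longrightarrow\quad\langle h,k\rangle\ge1. \tag{10}$$

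**Proof.** Define nonnegative numbers by $\rho_0=0$ and $\rho_{j+1}^2=\rho_j^2+(1+\rho_j)^2/\eta^2$. Then $1+\rho_{j+1}\le(1+1/\eta)(1+\rho_j)$, so $\rho_n\le\Gamma$. With $Q_E$ the orthogonal projection onto $E$, set

$$K=\{k:\ \|k-Q_Ek\|^2+\rho_{\dim E}^2\le\rho_n^2\ \text{ for all }E\in\mathcal E\}. \tag{11}$$

The constraint for $E=\{0\}$ says $\|k\|\le\rho_n$. The constraint for $E=\mathbb R^n$ is trivial, and all the others hold strictly at $0$. Thus $N_K(k)$ is generated by the vectors $k-Q_Ek$ for proper subspaces $E$ whose constraints are tight.

Suppose $\langle h,v\rangle>0$. Then $\langle h,k-Q_Ek\rangle>0$ for one such $E$, and in particular $h\notin E$. Let $j=\dim E$. Tightness and $\|k\|\le\rho_n$ give $\|Q_Ek\|\le\rho_j$.

Replacing $E$ by $E+\mathbb Rh$ reduces the squared distance from $k$ by $\langle h,k-Q_Ek\rangle^2/\operatorname{dist}(h,E)^2$. By (11), this reduction is at least $\rho_{j+1}^2-\rho_j^2$. Hence $\langle h,k-Q_Ek\rangle\ge1+\rho_j$, and so $\langle h,k\rangle\ge1$. □

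The *continuous-time prices* solve

$$-\dot{\tilde p}(\tau)\in\partial D(\tilde p(\tau))+N_P(\tilde p(\tau))\quad\text{for a.e. }\tau\ge0,\qquad\tilde p(0)=p(0). \tag{12}$$

This inclusion has a unique Lipschitz solution [20]. If an optimal price exists, the distance from $\tilde p(\tau)$ to each optimal price is nonincreasing, and $\tilde p(\tau)$ converges to an optimal price $p^*$ [20,21]. This limit does not depend on $\delta$.

**Theorem 1.** *For every separable program, every $\delta>0$ and every run with lag at most $b$,*

$$\|p(t)-\tilde p(\delta t)\|\le\Gamma(b+1)G_t\,\delta\qquad\text{for all }t\ge1. \tag{13}$$

*Suppose that an optimal price exists. Let $G$ bound the subgradients of $D$ on the ball of radius $\|p(0)-p^*\|+1$ about $p^*$. If $\Gamma(b+1)G\delta\le1$, then $G_t\le G$ for all $t$, and*

$$\limsup_{t\to\infty}\|p(t)-p^*\|\le\Gamma(b+1)G\,\delta. \tag{14}$$

**Proof.** Fix $t$ and $\varepsilon>(b+1)G_t\delta$. Let $\hat p$ be the piecewise linear path with $\hat p(\delta i)=p(i)$, and put $d=\hat p-\tilde p$. For $i<t$ and $\delta i<\tau<\delta(i+1)$, the projection in (7) gives

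$$-\dot{\hat p}(\tau)\in g(i)+N_P(p(i+1)).$$

Each step has length at most $G_t\delta$. Therefore $\hat p(\tau)$ lies within $\varepsilon$ of both $p(i-b_i)$ and $p(i+1)$.

Subtract (12), and apply Lemma 1 separately to the subgradient terms and the normal terms. For almost every $\tau<\delta t$, the vector $-\dot d$ is then a nonnegative combination of vectors $h\in\mathcal H$ with $\langle h,d\rangle\ge-\varepsilon$.

Write $d=\varepsilon k+v$, where $\varepsilon k$ is the projection of $d$ onto $\varepsilon K$. Then $v\in N_K(k)$. If $\langle h,v\rangle<0$, then (10) applied to $-h$ gives $\langle h,k\rangle\le-1$, and hence $\langle h,d\rangle<-\varepsilon$. So every $h$ in the combination has $\langle h,v\rangle\ge0$. It follows that

$$\frac{\mathrm d}{\mathrm d\tau}\operatorname{dist}(d,\varepsilon K)^2=2\langle v,\dot d\rangle\le0$$

almost everywhere. Since $d(0)=0$, we obtain $d(\delta t)\in\varepsilon K$. Letting $\varepsilon$ decrease to $(b+1)G_t\delta$ proves (13).

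If $p(0),\dots,p(t-1)$ lie in the stated ball, then $G_t\le G$, and (13) places $p(t)$ within distance $1$ of $\tilde p(\delta t)$. Thus $p(t)$ also lies in the ball. Induction and $\tilde p(\tau)\to p^*$ give (14). □

For DAULT, $\Gamma$ depends on the routes and on the coefficients $a_{sr}$. It does not depend on the utilities, the capacities, $\beta$, $\gamma$ or $\omega$.

### 5.2. Accuracy of the rates

Under A1 and A2, problem (2) has a unique solution $x^*$. Put $z_s^*=z_s(x^*)$ and $w_s^*=\sum_{r\in S_{in}(s)}a_{sr}x_r^*$.

**Lemma 3.** *Assume A1 and A2. The maximizer $(x_s,w_s)$ of (8) is unique and is Lipschitz in $p$ on bounded sets. Optimal prices exist. At each of them, the maximizer is $(x_s^*,w_s^*)$, and $\nu^*_{sr}=a_{sr}\phi'(z_s^*)$.*

**Proof.** For bounded prices, $w_s$ is bounded, so the argument of $\phi$ lies in a compact subinterval of $(0,\infty)$. There the quadratic form

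$$-u_s''\,(\Delta x)^2+\phi''\,(a_{ss}\Delta x+\Delta w)^2$$

is uniformly positive definite. The maximizer is therefore unique and Lipschitz in $(q_s,\pi_s)$, which is Lipschitz in $p$.

By A1, some feasible point has all variables in the interiors of their intervals. The constraints are affine, so optimal prices exist and there is no duality gap [19, Theorem 28.2]. At any optimal price, (5) is thus maximized by $x_s^*$ and $y_{sr}=x_r^*$. Since $x_r^*>0$, the derivative in $y_{sr}$ vanishes, which is the last assertion. □

In particular, all the flows at a relay are tied at the optimum. Also, the derivative of $D$ at $p^*$ in the direction $\sum_ra_{sr}e_{sr}$ is $w_s^*-\sum_ra_{sr}x_r^*=0$. Thus $D$ does not grow linearly away from its minimizers as soon as any sensor forwards a flow.

From now on, the constants in $O(\cdot)$ and the threshold for "small $\delta$" may depend on the problem data, $b$ and $p(0)$, but not on $\delta$ or on how ties are broken. A *long-run rate vector* $\bar x$ is a limit point of $t^{-1}\sum_{i<t}x(i)$.

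**Theorem 2.** *Assume A1 and A2. For small $\delta$, every run of DAULT with lag at most $b$ satisfies*

$$\|p(t)-p^*\|+\|x(t)-x^*\|+\|w(t)-w^*\|=O(\delta)\quad\text{for all large }t. \tag{15}$$

*Every long-run rate vector $\bar x$ is feasible for (2), and $0\le F(x^*)-F(\bar x)=O(\delta^2)$.*

**Proof.** Theorem 1 and Lemma 3 give (15). By (6),

$$\delta\sum_{i<t}(x^l(i)-c_l)\le\lambda_l(t)-\lambda_l(0).$$

The prices are bounded, so $\bar x$ is feasible. If $\lambda_l^*>0$, then for small $\delta$ the projection on link $l$ is eventually inactive. In that case $\bar x^l=c_l=(x^*)^l$.

Let $\psi_s=u_s'(x_s^*)-a_{ss}\phi'(z_s^*)-q_s^*$ be the derivative of (8) in $x_s$ at the optimum. If $\psi_s\ne0$, then by (15) this derivative has the same sign at all late iterates, for small $\delta$. Thus $x_s(t)$ and $x_s^*$ are the same endpoint of the rate interval, and $\bar x_s=x_s^*$.

By Lemma 3, $\partial F(x^*)/\partial x_s=\psi_s+\sum_{l\in L(s)}\lambda_l^*$. Consequently,

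$$\langle\nabla F(x^*),\bar x-x^*\rangle=\sum_s\psi_s(\bar x_s-x_s^*)+\sum_l\lambda_l^*\big(\bar x^l-(x^*)^l\big)=0.$$

Taylor's theorem and $\|\bar x-x^*\|=O(\delta)$ finish the proof. □

### 5.3. A bound with polynomial constants

The constant $\Gamma$ is exponential in the number of prices. For the mean-square rate error, a much smaller body suffices. Let $\underline a_s$ and $\overline a_s$ be the least and greatest of the $a_{sr}$ over $r\in S_{in}(s)$, and put

$$\Gamma_0^2=\sum_{s:\,n_s\ge2}(\overline a_s/\underline a_s)^6n_s^3,\qquad\Lambda=2\max_s|L(s)|\cdot\max\{2,\max_l|S(l)|\}.$$

Under tree routing, the energy model of [1] has $\overline a_s=\underline a_s$.

If $\beta\ge3$, then $\phi''$ is bounded away from zero on $[a_{ss}\underline m_s,\infty)$. We can therefore choose $\sigma>0$ such that, for every $s$, the function (8) remains concave after adding $\frac\sigma2\big(x_s^2+(w_s/\underline a_s)^2\big)$.

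**Theorem 3.** *Assume A1, A2 and $\beta\ge3$. For every $\delta>0$, every run without lag and every $t\ge1$,*

$$\frac1t\sum_{i<t}\|x(i)-x^*\|^2\le\frac{\|p(0)-p^*\|^2}{\sigma\delta t}+\frac{\Lambda(1+\Gamma_0)^2G_t^2}{\sigma^2}\,\delta^2. \tag{16}$$

**Proof.** *Step 1: the body.* Let $K_0$ consist of the vectors $k$ with zero link components and

$$k_{sr}=\underline a_s^{-3}\,a_{sr}\sum_{j\in S_{in}(s)}a_{sj}^2J^s_{rj},$$

where each $J^s$ is an antisymmetric matrix with entries in $[-1,1]$. This set is compact and convex, contains $0$, and lies in the ball of radius $\Gamma_0$.

We claim that (10) holds for $K_0$ and the unit vectors along

$$h_{srr'}=e_{sr}/a_{sr}-e_{sr'}/a_{sr'},\qquad r\ne r'.$$

We have

$$\langle v,k\rangle=\sum_s\underline a_s^{-3}\sum_{r<j}a_{sr}^2a_{sj}^2J^s_{rj}\langle h_{srj},v\rangle.$$

If $v\in N_{K_0}(k)$, then $k$ maximizes this expression, so $J^s_{rj}=1$ whenever $v_{sr}/a_{sr}>v_{sj}/a_{sj}$.

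Suppose $\langle h_{srr'},v\rangle>0$. Then $J^s_{rr'}=1$. For every other $j$, either $J^s_{rj}=1$ or $J^s_{r'j}=-1$, so $J^s_{rj}\ge J^s_{r'j}$. Therefore

$$\langle h_{srr'},k\rangle\ge\underline a_s^{-3}(a_{sr}^2+a_{sr'}^2)\ge2/\underline a_s\ge\|h_{srr'}\|,$$

which proves the claim.

*Step 2: splitting the subgradient.* Fix $i<t$. Let $\Delta$ denote the value at time $i$ minus the value at the optimum, and put $d_i=p(i)-p^*$. Let $g^*$ and $\theta^*$ be the subgradient and the probabilities in (9) that correspond to $y_{sr}=x_r^*$. Then $-g^*\in N_P(p^*)$.

By (9), $g(i)-g^*=g^{(1)}+g^{(2)}$, where

$$g^{(1)}_l=-\Delta x^l,\qquad g^{(1)}_{sr}=-\Delta x_r+\frac{\theta_{sr}\Delta w_s}{a_{sr}},\qquad g^{(2)}=\sum_sw_s^*\sum_{r\ne r'}\theta_{sr}\theta^*_{sr'}h_{srr'}.$$

All flows are tied at $p^*$, and $\theta_s$ is supported on the flows attaining $\pi_s$. So each direction occurring in $g^{(2)}$ satisfies $\langle h_{srr'},d_i\rangle\ge0$. For the same reason, and by strong concavity of (8),

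$$\langle g^{(1)},d_i\rangle=\sum_s(-\Delta q_s\Delta x_s+\Delta\pi_s\Delta w_s)\ge\sigma R_i^2,\qquad R_i^2:=\sum_s\big((\Delta x_s)^2+(\Delta w_s/\underline a_s)^2\big).$$

The matrix taking $(\Delta x_s,\Delta w_s/\underline a_s)_s$ to $g^{(1)}$ has absolute row sums at most $\max\{2,\max_l|S(l)|\}$ and absolute column sums at most $2\max_s|L(s)|$. Hence $\|g^{(1)}\|^2\le\Lambda R_i^2$.

*Step 3: the drift.* Take $\varepsilon>G_t\delta$ and $V(d)=\operatorname{dist}(d,\varepsilon K_0)^2$. Let $v$ be $d_{i+1}$ minus its projection onto $\varepsilon K_0$. For some $g^P\in N_P(p(i+1))$, convexity of $V$ gives

$$V(d_{i+1})-V(d_i)\le-2\delta\,\langle v,\ g^{(1)}+g^{(2)}+g^P+g^*\rangle.$$

The link part of $v$ is $\lambda(i+1)-\lambda^*$, so $\langle v,g^P+g^*\rangle\ge0$ by monotonicity of $N_P$. Each unit direction $h$ occurring in $g^{(2)}$ has $\langle h,d_{i+1}\rangle\ge-\varepsilon$. As in Theorem 1, Step 1 then gives $\langle v,g^{(2)}\rangle\ge0$. Finally, $\|v-d_i\|\le(1+\Gamma_0)\varepsilon$. Thus

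$$\frac{V(d_{i+1})-V(d_i)}\delta\le-2\sigma R_i^2+2(1+\Gamma_0)\varepsilon\sqrt\Lambda\,R_i\le-\sigma R_i^2+\frac{\Lambda(1+\Gamma_0)^2\varepsilon^2}\sigma.$$

Sum over $i<t$, use $V(d_0)\le\|d_0\|^2$, and let $\varepsilon$ decrease to $G_t\delta$. □

## 6. Oscillation and energy bias

In this section we consider pure runs without lag. Some condition on ties is necessary, because a run that starts at $p^*$ and always chooses $y_{sr}=x_r^*$ stays there.

**Theorem 4.** *Assume A1 and A2. Let $n_s\ge2$ and $r\in S_{in}(s)$. There is a constant $\kappa>0$ such that, for small $\delta$, every pure run without lag satisfies*

$$|y_{sr}(t)-x_r(t)|\ge\kappa\quad\text{for all large }t.$$

*In particular, $\nu_{sr}(t)$ does not converge. Suppose also that $s$ is the only relay of $r$, that $n_r=0$, and that $\underline m_r<x_r^*<\overline m_r$. Then $|x_r(t+1)-x_r(t)|\ge\kappa'\delta$ for all large $t$, with a constant $\kappa'>0$.*

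**Proof.** By purity, $y_{sr}$ is either $0$ or $w_s/a_{sr}$. By (15), the difference $y_{sr}-x_r$ is then within $O(\delta)$ of either $-x_r^*$ or $\sum_{r'\ne r}a_{sr'}x_{r'}^*/a_{sr}$. Both numbers are nonzero, which proves the first assertion. By (6), $\nu_{sr}$ moves by at least $\kappa\delta$ at every late step.

On a link that is slack at $x^*$, (6) and (15) show that $\lambda_l(t)$ is eventually zero. On a saturated link, it changes by $O(\delta^2)$ per step. Under the additional hypotheses, $q_r$ therefore changes by at least $\kappa\delta/2$ at every late step. Since $x_r(t)$ is interior,

$$q_r=u_r'(x_r)-a_{rr}\phi'(a_{rr}x_r).$$

The right side is Lipschitz in $x_r$, which gives the second assertion. □

The oscillation does not average out. Its effect is measured by

$$\Omega=\frac12\sum_s\ \sum_{\substack{r,r'\in S_{in}(s)\\ r\ne r'}}\frac{a_{sr'}}{a_{sr}}\,x_r^*x_{r'}^*, \tag{17}$$

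where the inner sum is over ordered pairs. We have $\Omega>0$ exactly when some sensor forwards at least two flows.

Fix a long-run rate vector $\bar x$. Choose a sequence of horizons along which the rate averages tend to $\bar x$ and the averages of the finitely many bounded sequences below converge. Denote these limits by $\operatorname{av}[\cdot]$, and put $\hat z_s=a_{ss}x_s+w_s$.

**Lemma 4.** *Assume A1 and A2, and suppose that no rate bound is active at $x^*$. For small $\delta$, every pure run without lag satisfies $\operatorname{av}[\hat z_s]=z_s(\bar x)$ and*

$$\operatorname{av}\Big[\sum_s\hat z_s\phi'(\hat z_s)+\sum_l\lambda_lx^l-\sum_sx_su_s'(x_s)\Big]=\Omega\delta+O(\delta^2). \tag{18}$$

**Proof.** Since $\nu$ is bounded, (6) gives $\operatorname{av}[y_{sr}]=\bar x_r$. This proves the first assertion.

At late times $x_s(t)$ is interior, so $(x_s,y_s)$ can be multiplied by any factor close to $1$ in (5). The derivative with respect to this factor vanishes:

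$$x_su_s'(x_s)-\hat z_s\phi'(\hat z_s)-q_sx_s+\sum_r\nu_{sr}y_{sr}=0.$$

Summing over $s$ shows that the bracket in (18) equals $\sum_{s,r}\nu_{sr}(y_{sr}-x_r)$.

By (6),

$$\nu_{sr}(t+1)^2-\nu_{sr}(t)^2=-2\delta\,\nu_{sr}(y_{sr}-x_r)+\delta^2(y_{sr}-x_r)^2.$$

The left side averages to zero. Hence the left side of (18) is $\frac\delta2\sum_{s,r}\operatorname{av}[(y_{sr}-x_r)^2]$.

Purity gives $y_{sr}^2=y_{sr}w_s/a_{sr}$. With (15), this yields

$$(y_{sr}-x_r)^2=y_{sr}\big(w_s^*/a_{sr}-2x_r^*\big)+(x_r^*)^2+O(\delta).$$

Its average is $x_r^*(w_s^*/a_{sr}-x_r^*)+O(\delta)$. The sum over $s$ and $r$ is $2\Omega+O(\delta)$. □

**Theorem 5.** *Assume A1, and let $U_s'(x)=\xi_sx^{-\alpha}$ with $\alpha>0$ and $\xi_s>0$. Suppose that no capacity or rate bound is active at $x^*$. For small $\delta$, every long-run rate vector of a pure run without lag satisfies*

$$\Phi(\bar x)-\Phi(x^*)=\frac{\Omega\,\delta}{\alpha+\beta-2}+O(\delta^2). \tag{19}$$

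*The quantities $\sum_sU_s$ and $\sum_sz_s^{\beta-1}$ at $\bar x$ agree, up to $O(\delta^2)$, with those at the exact solution of (2) for the weight $\gamma_\delta$ given by*

$$\frac{\gamma_\delta}{1-\gamma_\delta}=\frac\gamma{1-\gamma}\Big(1+\frac{\Omega\,\delta}W\Big),\qquad W=\gamma\sum_s\xi_s(x_s^*)^{1-\alpha}. \tag{20}$$

*If some sensor forwards at least two flows, then $\|\bar x-x^*\|=\Theta(\delta)$ and $F(x^*)-F(\bar x)=\Theta(\delta^2)$.*

**Proof.** All links are slack at $x^*$, so $\lambda(t)$ is eventually zero. Since $\nabla F(x^*)=0$, we have

$$\sum_sz_s^*\phi'(z_s^*)=\sum_sx_s^*u_s'(x_s^*)=W$$

and

$$I:=\sum_s\phi'(z_s^*)\big(z_s(\bar x)-z_s^*\big)=\sum_su_s'(x_s^*)(\bar x_s-x_s^*).$$

The derivatives of $z\phi'(z)$ and $xu_s'(x)$ are $(\beta-1)\phi'(z)$ and $(1-\alpha)u_s'(x)$. Linearize the bracket in (18) at the optimum. By (15), the remainder is $O(\delta^2)$, and so

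$$(\beta-1)I-(1-\alpha)I=\Omega\delta+O(\delta^2).$$

Both $\Phi$ and $\sum_su_s$ change by $I+O(\delta^2)$ between $x^*$ and $\bar x$. This proves (19).

Multiplying $\gamma/(1-\gamma)$ by $1+\epsilon$ multiplies the solution of $\nabla F=0$ by $(1+\epsilon)^{1/(\alpha+\beta-2)}$. For small $\epsilon$, that point remains feasible and hence solves (2) for the new weight. At it, the original functions $\Phi$ and $\sum_su_s$ each exceed their values at $x^*$ by $\epsilon W/(\alpha+\beta-2)+O(\epsilon^2)$. Taking $\epsilon=\Omega\delta/W$ proves the second assertion.

If $\Omega>0$, then (19) bounds $\|\bar x-x^*\|$ below by a constant multiple of $\delta$. Strong concavity of $F$ then bounds the objective loss below by a constant multiple of $\delta^2$. Theorem 2 supplies the upper bounds. □

The sign has a simple explanation. The marginal energy cost of a relay equals its *highest* normalized price $\pi_s$. Every flow with a lower price is charged less than the cost that it causes. Although the order in which the flows take turns can be complicated, the first-order term in (19) depends on neither that order nor the initial prices.

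## 7. An example

Let sensor 0 forward the flows of sensors 1 and 2 to the sink. Take all coefficients in (1) equal to $1$, with

$$\phi(z)=z^2/2,\qquad u_0=3\log x,\qquad u_1=u_2=4\log x.$$

Let the rates lie in $[1/2,2]$, let all capacities exceed $6$, and set $\lambda=0$. Then $x^*=(1,1,1)$, $z^*=(3,1,1)$ and $\Omega=1$.

Consider the equations

$$\frac4{x_-}-x_-=\pi,\qquad\frac4{x_+}-x_+=\pi-\delta x_+,\qquad\frac3\pi+x_-+x_+=\pi. \tag{21}$$

At $\delta=0$ they have the solution $(\pi,x_-,x_+)=(3,1,1)$, with a nonsingular Jacobian. For small $\delta$, they therefore have a solution which, up to $O(\delta^2)$, is

$$\pi=3+\frac{3\delta}{26},\qquad x_-=1-\frac{3\delta}{130},\qquad x_+=1+\frac{23\delta}{130}.$$

At the prices $(\nu_{01},\nu_{02})=(\pi,\pi-\delta x_+)$, the rates are $(3/\pi,x_-,x_+)$ and the copies are $(x_-+x_+,0)$. Update (6) exchanges the two prices. We thus have an orbit of period two on which no tie occurs. Each copy alternates between $0$ and approximately $2$, while the true rates stay within $O(\delta)$ of $1$.

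Up to $O(\delta^2)$, each forwarded flow has average rate $1+\delta/13$, and the lifetime penalty rises by

$$3\cdot\frac{3\delta}{26}+2\cdot\frac\delta{13}=\frac\delta2.$$

This agrees with (19) for $\alpha=1$ and $\beta=3$. The network lifetime itself is $1/\pi$, which falls short of its value at $x^*$ by the fraction $\delta/26+O(\delta^2)$.

## 8. Conclusions

We have studied DAULT when a relay forwards several flows. Under A1 and A2 and for small stepsizes, its rates are accurate to first order in the stepsize, and its long-run objective value is accurate to second order. This follows from a tracking theorem for general separable programs. In pure runs without lag, however, the copies at such a relay never agree with the true rates. For $\alpha$-fair utilities with no active constraints, the disagreement moves the network toward utility by the amount in (20).

Two questions remain open. With saturated links, Lemma 4 still holds, but it does not determine how the excess is divided between energy and congestion payments. We also do not know whether the tracking constant for DAULT can be made polynomial, as the constant in the mean-square bound is.
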